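# Minimum-Perimeter Domain Decomposition in Three and More Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Yackel and Meyer showed that, for every load $A$, the planar grid can be tiled by sets of $A$ cells that all have the least possible perimeter. We study the same question in $\mathbb Z^d$, where it is the lattice form of Kelvin's problem. For every $A$, we partition $\mathbb Z^3$ into sets of $A$ cells, each having at most two more boundary faces than the minimum. For a set of loads of positive lower density, the number two cannot be reduced. In each fixed dimension $d\ge3$, an excess of $O(A^{(d-3)/d})$ per tile is achieved for every $A$. This order is shown to be sharp: for a set of loads of positive lower density, every periodic tiling has mean excess of at least this order, whatever the shapes of its tiles.

## 1 Introduction

When a nearest-neighbor computation on a grid is divided among processors, data must cross every cell face that separates two processors. If each processor receives $A$ cells, its share of this traffic is bounded below by $P_d^*(A)$, the least perimeter of a set of $A$ cells in dimension $d$. This bound ignores the requirement that the sets fit together. We ask how much that requirement costs.

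In the plane it costs nothing, apart from the effect of the domain boundary. Yackel and Meyer [11, Theorem 11] tile a torus by minimum-perimeter tiles of any prescribed area, and they name the three-dimensional case as a goal. Later constructions, such as those of Christou and Meyer [4] and Martin [9], treat planar rectangles.

Stacking planar solutions is not enough in three dimensions. For example, let $A=n^3+n^2/4$ with $4\mid n$. An optimal tile is a cube carrying a square plate of thickness one, and it has $6n^2+2n$ boundary faces. A prism of height $n$ over an optimal planar tile has $6n^2+\frac52n$, a loss of order $A^{1/3}$.

We show that a loss of two faces per tile always suffices in three dimensions, and that it is necessary for a positive proportion of loads. In each dimension $d\ge 3$ we determine the worst-case order of the loss, which is $A^{(d-3)/d}$. Thus the plane is the last dimension in which the single-tile bound is attained for all loads.

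Single optimal tiles are well understood (see Ahlswede and Bezrukov [2], Alonso and Cerf [3], Agnarsson and Lauria [1], and Mainini and Schmidt [8]). The closest work on fitting such shapes together is that of Stein [10] and Kolountzakis [6], who found lattice tilings by a box with a smaller box removed or attached. Our construction starts from the "extended cube" tiling of [6]. We let the attached box vary from tile to tile, and then pass cells between neighbors to balance the loads. Our lower bounds use stability theorems of Ellis, Friedgut, Kindler and Yehudayoff [5].

### 1.1 Overview

The problem is formulated in §2, and §3 recalls the bound for one tile. The tilings are constructed in §4. In §5 we describe configurations of nearly minimum perimeter, and §6 analyzes the holes left between large boxes. These results are combined in §7 to show that the construction has optimal order. Open questions appear in §8.

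## 2 Problem Statement

A *cell* is a point of $\mathbb Z^d$, and a *configuration* is a finite set of cells. Lines and planes are parallel to the axes, intervals consist of integers, and a *box* is a product of intervals. Two cells are *adjacent* if they differ by a unit coordinate vector. Distances are measured in the maximum norm.

The *perimeter* $P(T)$ is the number of adjacent pairs with exactly one cell in $T$. A *run* of $T$ is a maximal segment of a line contained in $T$. The *semi-perimeter* $S(T)=P(T)/2$ is the number of runs. It also equals $d|T|$ minus the number of adjacent pairs in $T$. We write $S_k$ when a configuration is regarded as a subset of $\mathbb Z^k$. The minima over configurations of $A$ cells are $P_d^*(A)=2S_d^*(A)$.

A *tiling of load $A$* is a partition of $\mathbb Z^d$ into configurations of $A$ cells, called *tiles*. Tiles need not be congruent or connected. A tiling is *periodic* if it is invariant under a subgroup of translations of finite index. Means over its tiles are then taken over one period.

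**Given:** a dimension $d$ and a load $A$.

**Find:** $\mathcal C_d(A)$, the infimum of the mean tile perimeter over all periodic tilings of load $A$.

Clearly $\mathcal C_d(A)\ge P_d^*(A)$, and [11] gives equality for $d=2$. A partition of a box can be repeated periodically, so $\mathcal C_d(A)$ is also a lower bound for every box-shaped domain.

Throughout, $n=\lfloor A^{1/d}\rfloor$. The letter $C$ denotes positive constants that depend only on the dimension and may change from line to line.

## 3 Lower Bounds for One Tile

Let $\pi_i$ delete the $i$th coordinate. The Loomis–Whitney inequality [7] states that $\prod_i|\pi_iT|\ge|T|^{d-1}$. Hence

$$S(T)\ \ge\ \sum_i|\pi_iT|\ \ge\ d\,|T|^{(d-1)/d}.\tag{1}$$

The first inequality is an equality exactly when every line contains at most one run. We then call $T$ *line-convex*.

A *quasi-cube* is a box whose sides differ by at most one. Up to congruence, the quasi-cubes form a nested sequence. Each is obtained from its predecessor by adding a layer, which is a quasi-cube of dimension $d-1$.

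**Theorem 1** ([2]; in this form [1]) *Let $d\ge2$, and let $B$ be the largest quasi-cube with $|B|\le A$. Then*

$$S_d^*(A)=S(B)+S_{d-1}^*(A-|B|),$$

*where $S^*_k(0)=0$ and $S_1^*(R)=1$ for $R\ge1$.*

In particular, $S_d^*(A)=(d+o(1))A^{(d-1)/d}$. We also need, for $d\ge3$ and $0\le u\le A/2$,

$$S_d^*(A)-S_d^*(A-u)\le C\left(u/n+u^{(d-2)/(d-1)}\right).\tag{2}$$

To see this, divide $[A-u,A]$ at the volumes of the quasi-cubes. There are at most $2+Cu/n^{d-1}$ pieces, each of length $v\le\min(u,Cn^{d-1})$. Since $S_{d-1}^*$ is subadditive, each piece contributes at most $S_{d-1}^*(v)\le Cv^{(d-2)/(d-1)}$.

## 4 Nearly Optimal Tilings

In this section we construct the tilings. From now on $d\ge3$.

### 4.1 Boxes with Variable Plates

Let $B=\prod_{i=1}^d[0,a_i)$, and let $1\le p_i\le a_i$ for $i\le d-2$. Put $\Gamma=\prod_{i\le d-2}[0,p_i)$. Let $(s_j)_{j\in\mathbb Z}$ be integers whose differences $q_j=s_j-s_{j-1}$ lie in $[0,a_{d-1}]$. For $k\in\mathbb Z^d$, write $j=k_{d-2}$ and define $c(k)$ by

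$$
\begin{aligned}
c_1&=a_1k_1+p_1k_d, & c_i&=a_ik_i-p_ik_{i-1}\quad(2\le i\le d-2),\\
c_{d-1}&=a_{d-1}k_{d-1}-s_j, & c_d&=a_dk_d-k_{d-1}.
\end{aligned}
$$

At $c(k)$ we place a copy of $B$ with a plate on top:

$$B_k=c(k)+B,\qquad K_k=c(k)+\Gamma\times[0,q_j)\times\{a_d\}.$$

For constant $q_j$, the next lemma is a lattice tiling by extended cubes, as in [6].

**Lemma 2** *The sets $B_k$ and $K_k$, $k\in\mathbb Z^d$, partition $\mathbb Z^d$.*

**Proof:** Fix a cell $x$ and define

$$f_1(t)=\Big\lfloor\frac{x_1-p_1t}{a_1}\Big\rfloor,\quad f_i(t)=\Big\lfloor\frac{x_i+p_it}{a_i}\Big\rfloor,\quad f_{d-1}(t)=\Big\lfloor\frac{x_{d-1}+s_t}{a_{d-1}}\Big\rfloor,\quad f_d(t)=\Big\lfloor\frac{x_d+t}{a_d}\Big\rfloor,$$

where $2\le i\le d-2$. When $t$ increases by one, $f_1$ decreases by 0 or 1 and every other $f_i$ increases by 0 or 1. So $\Phi=f_d\circ\dots\circ f_1$ decreases by 0 or 1.

We have $x\in B_k$ exactly when $k_1=f_1(k_d)$ and $k_i=f_i(k_{i-1})$ for all $i\ge2$. Thus the boxes containing $x$ correspond to the fixed points of $\Phi$.

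We have $x\in K_k$ exactly when

$$
\begin{aligned}
f_1(k_d)&=k_1, & f_1(k_d+1)&=k_1-1,\\
f_i(k_{i-1})&=k_i, & f_i(k_{i-1}-1)&=k_i-1\qquad(2\le i\le d-1),\\
f_d(k_{d-1})&=k_d+1, & f_d(k_{d-1}-1)&=k_d.
\end{aligned}
$$

If $\Phi(t)\ne\Phi(t+1)$, the successive images of $t$ and $t+1$ differ by exactly one at every stage. Thus the plates containing $x$ correspond to the integers $t$ with $\Phi(t)=t+1$ and $\Phi(t+1)=t$.

Now $\Phi(t)-t$ decreases by 1 or 2 at each step. It either vanishes once or jumps once from $1$ to $-1$, and it cannot do both. ∎

### 4.2 Balancing the Loads

**Theorem 3** *For every $d\ge3$ and $A\ge1$ there is a periodic tiling of load $A$ whose tiles are line-convex and satisfy*

$$P(T)\le P_d^*(A)+CA^{(d-3)/d}.$$

*For $d=3$ they satisfy $P(T)\le P_3^*(A)+2$.*

**Proof:** Let $B=\prod[0,a_i)$ be the largest quasi-cube with $|B|\le A$, with $a_d$ a shortest side. Put $R=A-|B|$ and $F=\prod_{i<d}[0,a_i)$, so that $R<|F|$. If $R=0$, tile by copies of $B$. Otherwise let $K=\prod_{i<d}[0,p_i)\subseteq F$ be a smallest $(d-1)$-dimensional quasi-cube with $|K|\ge R$. By theorem 1,

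$$S(B)+S_{d-1}(K)\le S_d^*(A)+Cn^{d-3}.\tag{3}$$

For $d=3$ we have $S_2(K)=S_2^*(R)$, so the error term may be omitted.

Suppose first that $K=F$. Let $\phi(x)=x_1+a_1x_2+\dots+a_1\cdots a_{d-1}x_d$, and let $T$ consist of the cells of $F\times[0,a_d]$ with $\phi(x)<A$. It contains one cell for each value of $\phi$ modulo $A$, so its translates by the kernel of $\phi\bmod A$ form a tiling. It is line-convex, so $S(T)\le S(F\times[0,a_d])=S(B)+S_{d-1}(K)$. Now apply (3).

If $K\neq F$, reorder the first $d-1$ coordinates so that $p_{d-1}<a_{d-1}$. Put $M=|\Gamma|$ and

$$s_j=\lceil jR/M\rceil,\qquad g_j=Ms_{j-1}-(j-1)R.$$

Then $0\le q_j\le\lceil R/M\rceil\le p_{d-1}$ and $0\le g_j<M$, and

$$Mq_j+g_j-g_{j+1}=R.\tag{4}$$

Start from the partition of lemma 2. Let $\Gamma_j$ be the last $g_j$ cells of $\Gamma$ in lexicographic order. Give the tile $B_k\cup K_k$ the additional cells

$$G_k=c(k)+\Gamma_j\times\{q_j\}\times\{a_d\}.$$

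To find their previous owner, put $k'=k+(-1,\dots,-1,0,1)$. Then

$$c(k')-c(k)=(p_1-a_1,\dots,p_{d-2}-a_{d-2},\,q_j,\,a_d).$$

So $G_k$ lies in a bottom corner of $B_{k'}$, and on each line it occupies an end segment of the run of $B_{k'}$. The map $k\mapsto k'$ is a bijection that lowers $j$ by one. Hence tile $k$ gains $g_j$ cells and loses $g_{j+1}$, and by (4) its load is $A$. The sequences $q_j$ and $g_j$ have period $M$, so the tiling is periodic.

Let $K^+=\Gamma\times[0,p_{d-1}]$, which is contained in $F$. Each tile is line-convex and lies in a translate of $B\cup(K^+\times\{a_d\})$. Comparing projections gives

$$S(T)\le S(B)+S_{d-1}(K^+)=S(B)+S_{d-1}(K)+S_{d-2}(\Gamma).$$

The last term is at most $Cn^{d-3}$, and it equals 1 for $d=3$. The theorem follows from (3). ∎

Table 1 shows one period for $d=3$ and $A=32$. Here $B$ is a cube of side 3, $M=3$, $R=5$, and $P_3^*(32)=64$.

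| $j$ | plate | cells gained | cells lost | perimeter |
|---|---|---|---|---|
| 1 | $3\times2$ | 0 | 1 | 64 |
| 2 | $3\times2$ | 1 | 2 | 66 |
| 3 | $3\times1$ | 2 | 0 | 64 |

Table 1: The three kinds of tile for load 32

### 4.3 Bounded Domains

**Corollary 4** *Let $\Omega$ be a box of $NA$ cells with all sides at least $n$. The least total perimeter of a partition of $\Omega$ into $N$ sets of $A$ cells lies between $NP_d^*(A)$ and*

$$N\left(P_d^*(A)+CA^{(d-3)/d}\right)+C\,P(\Omega).$$

*For $d=3$, the term $CA^{(d-3)/d}$ may be replaced by 2.*

**Proof:** Keep the tiles of theorem 3 that lie in $\Omega$. All tiles have diameter at most $Cn$, so at most $CP(\Omega)/n^{d-1}$ of them cross the boundary. List their cells in $\Omega$ tile by tile, lexicographically within each tile, and cut the list into groups of $A$. The cuts at most double the number of fragments. Each fragment is line-convex, and so has perimeter at most $Cn^{d-1}$. ∎

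## 5 Configurations with Nearly Minimum Perimeter

The rest of the paper shows that theorem 3 has the right order. In this section we collect facts about a single configuration.

**Theorem 5** ([5, Corollary 3 and Theorem 8]) *Let $k\ge2$, let $U\subset\mathbb Z^k$ be finite, and let $\lambda>0$.*

*(a) If $|U|\ge(1-\lambda)\prod_i|\pi_iU|^{1/(k-1)}$, then $|U\triangle Q|\le C\lambda|U|$ for some product $Q$ of finite subsets of $\mathbb Z$.*

*(b) If $S(U)\le(1+\lambda)k|U|^{(k-1)/k}$, then $|U\triangle W|\le C\sqrt\lambda\,|U|$ for some cube $W$.*

**Lemma 6** *Let $\eta>0$ be small and the integer $m$ large, both in terms of $k\ge 3$. Suppose that $U\subset\mathbb Z^k$ satisfies*

$$m^k\le|U|\le m^k+\eta m^{k-1},\qquad S(U)\le km^{k-1}+\eta m^{k-2}.$$

*Then $|U\triangle Q|\le C\eta m^{k-1}$ for a box $Q$ whose sides lie in $[0.9m,1.1m]$ and have sum $km$.*

**Proof:** By the arithmetic–geometric mean inequality, theorem 5(a) applies with $\lambda=C\eta/m$. It gives $Q=\prod I_i$ with $|U\triangle Q|\le C\eta m^{k-1}$. Put $\ell_i=|I_i|$ and $t_i=m/\ell_i$.

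Since $|U\cap Q|\le\ell_i|\pi_iU|$, we have $\sum t_i\le k+C\eta/m$. Also $\prod t_i=m^k/|Q|\ge1-C\eta/m$. Therefore $\sum(t_i-1-\ln t_i)\le C\eta/m$, which gives $|\ell_i-m|\le C\sqrt{\eta m}$. Expanding the product,

$$|Q|=m^k+m^{k-1}\sum_i(\ell_i-m)+O(\eta m^{k-1}).$$

So the integer $\sum(\ell_i-m)$ is $O(\eta)$, and hence zero.

Suppose some $I_i$ is not an interval. At least $m^{k-1}/4$ lines in direction $i$ meet $Q$ and miss $U\triangle Q$, and each contains at least two runs of $U$. By (1), $S(U)\ge(k+\frac14)m^{k-1}$, a contradiction. ∎

Given a box $Q=\prod I_i$ and a cell $x\in U\setminus Q$, let $i$ be the first index with $x_i\notin I_i$. The *inward neighbor* of $x$ is obtained by moving $x_i$ one step toward $I_i$. The cells of $U\setminus Q$ with the same pair $(i,x_i)$ form a *layer*. Let $\nu$ be the number of cells of $U\setminus Q$ whose inward neighbor is not in $U$.

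**Lemma 7** *In the setting of lemma 6, put $V=m^k-|U\cap Q|$. Then $|Q\setminus U|\le V\le C\eta m^{k-1}$, and the layers $L$ satisfy*

$$\sum_L|L|=|U|-m^k+V,\qquad \sum_LS_{k-1}(L)+\nu\le S(U)-km^{k-1}+kV/m.$$

**Proof:** The bounds on $V$ follow from $|Q|\le m^k\le|U|$, and the formula for $\sum|L|$ is immediate.

Partition $U$ into $U\cap Q$ and the layers. Two cells of $U$ are adjacent and in different parts exactly when one is the inward neighbor of the other. So there are $\sum|L|-\nu$ such pairs. Since $S_k(L)=S_{k-1}(L)+|L|$, we obtain

$$S(U)=S(U\cap Q)+\sum_LS_{k-1}(L)+\nu.$$

Finally, (1) gives $S(U\cap Q)\ge k(m^k-V)^{(k-1)/k}\ge km^{k-1}-kV/m$. ∎

The *excess* of a configuration $T$ of $A$ cells is $X(T)=S(T)-S_d^*(A)$. The next lemma limits how far a tile can spread.

**Lemma 8** *Let $T\subset\mathbb Z^d$ have $A$ cells, with $A$ large. There is a cube $W_T$ of side at most $Cn$ such that*

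$$S(T\setminus W_T)\le C(X(T)+1),\qquad |T\setminus W_T|\le Cn(X(T)+1).$$

**Proof:** The second bound follows from the first and (1). Write $X=X(T)$ and fix a small $\beta=\beta(d)>0$. If $X\ge\beta n^{d-1}$, then $S(T)\le CX$, and a cube disjoint from $T$ will do.

Otherwise theorem 5(b) gives a cube $W_0$ of side at most $2n$ with $|T\setminus W_0|\le C\sqrt\beta A$. Let $W_t$ be $W_0$ enlarged by $t$ on every side, and put $u_t=|T\setminus W_t|$. At most $u_t-u_{t+1}$ adjacent pairs join $T\cap W_t$ to $T\setminus W_t$. For small $\beta$, (2) therefore gives

$$S(T\setminus W_t)\le X+\tfrac12u_t^{(d-1)/d}+C+(u_t-u_{t+1}).$$

Together with (1), this yields a constant $C_1$ such that

$$u_t^{(d-1)/d}\le S(T\setminus W_t)\le2(X+C_1)+2(u_t-u_{t+1}).$$

If $u_t-u_{t+1}\le X+C_1$ for some $t\le10dn$, take $W_T=W_t$. If not, then $u_t^{(d-1)/d}\le4(u_t-u_{t+1})$ for all these $t$. So $u_t^{1/d}$ drops by at least $1/(4d)$ at each step, which is impossible because $u_0^{1/d}\le2n$. ∎

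## 6 Holes Between Blocks

In this section we work in $\mathbb Z^3$. We show that a small hole among large boxes is itself a box, even when a few cells are covered incorrectly. Let $100\le p\le\varepsilon_0n$, where $\varepsilon_0$ is a small absolute constant.

**Definition 9** *A* block *is a box with all sides in $[0.9n,1.1n]$. A* plate *is a box with one side equal to 1 and the others in $[0.9p,1.1p]$. A plate* lies on *a block if it is disjoint from the block and a unit step in its thin direction moves it inside the block. A* system *is a family of blocks, each provided with at most one plate lying on it.*

*A cell is* free *if it lies in no block. It is* faulty *if the total number of blocks and plates containing it is not one. It is* clean *if at most $p/10$ faulty cells lie within distance $3n$ of it.*

Fix a clean cell $o$, and let $Z$ be the set of cells within distance $n$ of $o$. If a block or its plate meets $Z$, then the block lies within distance $3n$ of $o$. The non-faulty parts of these blocks are disjoint, so their number is bounded by an absolute constant. A free cell is either faulty or in a plate. For small $\varepsilon_0$ we therefore have two facts.

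- **(H1)** Two distinct blocks meeting $Z$ share at most $p/10$ cells.
- **(H2)** A line contains at most $n/100$ free cells of $Z$.

**Lemma 10** *Let $w$ be a free cell within distance $n/5$ of $o$, and consider a plane through $w$. Choose coordinates $(x,y)$ in which the two runs of free cells through $w$ have ranges $[0,h)$ and $[0,h')$. After a reflection if necessary, the four blocks just beyond the ends of these runs agree, within distance $0.4n$ of $w$, with the quadrants*

$$\{x\ge h,\ y\ge0\},\quad\{x<h,\ y\ge h'\},\quad\{x<0,\ y<h'\},\quad\{x\ge0,\ y<0\}.\tag{5}$$

*No other block meets the plane within distance $n/10$ of $w$. In particular, $[0,h)\times[0,h')$ is free, and no cell of the plane within distance $n/10$ of $w$ lies in two blocks.*

**Proof:** By (H2), $h,h'\le n/100$. Choose a block containing the cell just beyond each end, and call these the east, north, west and south blocks. They are distinct. The $x$-range of the east block begins at $h$, and its $y$-range reaches at least $0.4n$ up or down from $w$. The other three behave similarly.

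If the east block reached up and the north block reached right, they would violate (H1). The same applies in the other three diagonal directions. Each block claims at least one of these four directions, and no direction is claimed twice. Hence, up to reflection, the east block reaches up, the north block left, the west block down, and the south block right.

Let $b$ be the bottom row of the east block. The top row of the south block is $-1$, and the $x$-ranges of both blocks contain $[h,0.3n]$. If $b<0$, then (H1) fails. If $b>0$, then by (H2) a third block contains a cell of $[h,0.3n]\times\{0\}$. It reaches $0.4n$ up or down from this cell. Since $b<h'$, it violates (H1) with the east or the south block. So $b=0$. The other three alignments follow in the same way, which proves (5).

A fifth block meeting the plane within distance $n/10$ of $w$ would contain a segment of length at least $n/5$ within distance $0.4n$ of $w$. It would violate (H1) with one of the four. ∎

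Now let $w$ be free and within distance $n/10$ of $o$. Let $I_1,I_2,I_3$ be the ranges of the three free runs through $w$, and let $D_i^\pm$ be the blocks beyond the ends of the $i$th run. By lemma 10, moving $w$ along one run does not change the other two ranges. So the box $H=I_1\times I_2\times I_3$ is free. By (5), $D_i^\pm$ covers all cells just outside the corresponding face of $H$. Thus $H$ is a connected component of the set of free cells. We call it the *hole* of $w$.

**Lemma 11** *Let $K$ be a plate containing a clean cell.*

*(a) $K$ is contained in a hole, and its block is one of the six blocks $D_i^\pm$ of that hole.*

*(b) $K$ meets no block and no other plate.*

*(c) Every cell adjacent to $K$ in the plane of $K$ lies in a block or a plate.*

**Proof:** Some row and some column of $K$ contain no faulty cell, and are therefore free. So $K$ lies in the hole $H$ of their common cell. The same argument shows that every plate meeting $H$ lies in a hole, which must be $H$.

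A unit step takes such a plate into its block, and so out of $H$. Hence the plate lies along a face of $H$, and by (H1) its block is the $D_i^\pm$ of that face. This proves (a).

Let $K$ be thin in direction 3. If $|I_3|\ge3$, then $H$ has at least $(0.9p-2)^2$ cells lying along none of its faces. All of them are faulty, which is impossible. So $|I_3|\le2$, and the only plates that fit in $H$ are those of $D_3^\pm$.

Let $H_0$ be the section of $H$ in the plane of $K$. Apart from at most $p/10$ cells, it is covered by $K$ and at most one other plate $K'$. A rectangle that properly contains a plate has at least $0.9p$ additional cells. So if $K'$ is absent, then $H_0=K$.

Suppose that $K'$ is present and meets $K$. Both sides of $K\cap K'$ are at most $p/10$, so the plates overlap at opposite corners. Their bounding rectangle then has at least $(0.8p)^2$ uncovered cells, which is impossible. So the plates are disjoint, and a straight cut divides $H_0$ into two rectangles containing one plate each. Each rectangle equals its plate, so $H_0=K\cup K'$. Since the faces of $H$ are covered by blocks, (b) and (c) follow. ∎

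## 7 Lower Bounds for Tilings

We now choose loads for which a nearly optimal tile is a block with a plate, up to a small defect that it cannot avoid. Lemma 11 will leave no room for the defects.

### 7.1 Three Dimensions

Fix small absolute constants $\varepsilon,\tau>0$. For large $n$, consider the loads

$$A=n^3+p^2-e,\qquad\varepsilon n\le p\le2\varepsilon n,\qquad1\le e\le\tau p,\qquad e\text{ not a square}.\tag{6}$$

They make up at least a fixed positive fraction of each interval $[n^3,(n+1)^3)$, so they have positive lower density. By theorem 1, $S_3^*(A)=3n^2+2p$.

**Lemma 12** *Let $T$ be a minimum-perimeter configuration with a load (6). There are a cube $Q$ of side $n$ and a plate $K$ lying on $Q$ such that $T\subset Q\cup K$ and $1\le|(Q\cup K)\setminus T|\le e$.*

**Proof:** Put $R=p^2-e$, and apply lemmas 6 and 7 with $m=n$ and $\eta=4\varepsilon$. With (1), they give

$$2\sqrt{R+V}\le\sum_LS_2(L)+\nu\le2p+3V/n.$$

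Since $R+V\le C\varepsilon n^2$, the function $2\sqrt x$ has slope at least $6/n$ on $[R,R+V]$. Hence $3V/n\le2p-2\sqrt R<1$. By integrality, $\sum S_2(L)+\nu\le2p$.

Two or more layers would contribute at least $2+2\sqrt{R-1}>2p$. So there is a single layer $L$. The sizes of its two projections sum to at least $2\sqrt R>2p-1$. Therefore they sum to $2p$, the layer is line-convex, and $\nu=0$.

Let $K$ be the product of the two projections, placed in the plane of $L$. Its side counts are $p\pm j$ for some $j$, and $p^2-j^2\ge|L|=p^2-e+V$. So $j^2$, $V$ and $|K\setminus L|$ are all at most $e$. Some row and some column of $K$ lie entirely in $L$, so $K$ is a rectangle. Since $\nu=0$, it lies on $Q$.

The sides of $Q$ sum to $3n$, and $|Q|\ge n^3-e>n^3-n$. So $Q$ is a cube. Finally, $|Q\cup K|-A=e-j^2$, which is not zero. ∎

Consider any tiling with a load (6). Form a system from the cubes and plates of its minimum-perimeter tiles. If only such tiles come within distance $3n$ of a cell, then at most $Ce$ cells within that distance are faulty. For small $\tau$, that cell is clean.

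**Lemma 13** *Suppose that two cubes of the system overlap at a clean cell. After a translation and reflections, their intersection is $\prod[0,b_i)$ with $b_i\le p/10$, and there are eight cubes whose lower corners lie one in each of the sets*

$$v+\textstyle\prod_i[0,b_i],\qquad v\in\{0,-n\}^3.$$

*The given pair is the only overlapping pair among these eight.*

**Proof:** The bound on $b_i$ is (H1). We may take the two cubes to be $Q=\prod[b_i-n,b_i)$ and $Q'=[0,n)^3$.

For each ordering $(i,j,k)$ of the directions, consider the cell with $x_i=b_i$, $x_j=-1$, $x_k=0$. In the plane $x_k=0$ it is at distance one from $Q\cap Q'$. By lemma 10 it is not free, so it lies in a cube $Q_{ij}\ne Q,Q'$.

Suppose that the $i$-range of $Q_{ij}$ contained $b_i-1$. Its $j$-range reaches $0.4n$ down or up from $-1$. In the plane $x_k=0$, it would then share a long part of the line $x_i=b_i-1$ with $Q$, or of the line $x_i=b_i$ with $Q'$. This contradicts (H1). So the $i$-range is $[b_i,b_i+n)$, and by the symmetric argument the $j$-range is $[-n,0)$. In particular, the six cubes $Q_{ij}$ are distinct.

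The $k$-range of $Q_{ij}$ contains 0. Call $Q_{ij}$ *low* if this range contains $-1$, and *high* if it contains $b_k$. Each of the six cubes is low or high. The cubes $Q_{ij}$ and $Q_{ik}$ cannot both be low, since they would share a segment of length $n$ in direction $i$. Likewise $Q_{ij}$ and $Q_{kj}$ cannot both be high.

Hence there is exactly one low cube for each first index, exactly one high cube for each second index, and no cube is both low and high. With $Q$ and $Q'$, this gives the eight positions.

Two of the eight whose vectors $v$ agree in some coordinate are disjoint by (H1). Every other pair, except $\{Q,Q'\}$, consists of a cube with first index $i$ and a cube with second index $i$. Their $i$-ranges are disjoint. ∎

We say that the overlap *uses* the nearest vertex of each of these eight cubes.

**Theorem 14** *There is a constant $c>0$ such that the following holds for all large loads (6). Every tiling of $\mathbb Z^3$ of load $A$, periodic or not, has a tile with $P(T)\ge P_3^*(A)+2$. Moreover,*

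$$\mathcal C_3(A)\ge P_3^*(A)+c.$$

**Proof:** We claim that every cubical region $\Omega$ of side $1000n$ meets a tile of positive excess. Suppose not. Then all cells at depth more than $3n$ in $\Omega$ are clean. We make three observations about cubes at depth more than $5n$.

*Every cube overlaps another.* By lemma 12, some cell of $Q\cup K$ belongs to another tile, and so lies in that tile's $Q'\cup K'$. By lemma 11(b), it lies in $Q\cap Q'$.

*No vertex is used by two overlaps.* By (H1), the two overlaps would have the same eight cubes. These contain only one overlapping pair.

*At most two vertices of a cube $Q$ are used.* Let $H=\prod[0,h_i)$ be the hole containing the plate of $Q$. By lemma 11(a) and (5), we may choose the axes so that $Q=D_3^-$ and $Q$ has lower corner $(0,0,-n)$. Then $h_1,h_2\ge0.9p$, and the planes $(x_1,x_3)$ and $(x_2,x_3)$ have the orientation shown in (5). After exchanging the first two axes if necessary, so does the plane $(x_1,x_2)$. The lower corners of $D_2^+$ and $D_1^-$ are therefore

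$$(h_1-n,\ h_2,\ 0)\qquad\text{and}\qquad(-n,\ h_2-n,\ h_3-n).$$

If a vertex of the top face of $Q$ were used, lemma 13 would give a cube with lower corner within $p/10$ of $(0,0,0)$. That cube and $D_2^+$ would violate (H1). If a vertex of the face $x_1=0$ were used, there would be a cube with lower corner within $p/10$ of $(-n,0,-n)$. That cube and $D_1^-$ would violate (H1). These two faces contain six of the eight vertices.

Let $m$ be the number of tiles contained in $\Omega$, and let $m'$ be the number at depth more than $10n$. By volume, $m'\ge(0.97)^3m$. The cubes of these $m'$ tiles take part in at least $m'/2$ overlaps. Those overlaps use at least $4m'$ vertices of cubes at depth more than $5n$. Thus $4m'\le2m$, a contradiction.

The claim gives the first assertion, since perimeters are even. For the second, divide $\mathbb Z^3$ into cubical regions of side $1000n$. The cube $W_T$ of lemma 8 meets at most $C$ regions. Each region has more than $A$ cells, so a region meeting $T\setminus W_T$ contains a pair counted by $P(T\setminus W_T)$. A tile of excess $X\ge1$ therefore meets at most $CX$ regions. Every region meets such a tile, and there are at least $10^{-9}$ regions per tile. So the mean excess of a periodic tiling is at least an absolute positive constant. ∎

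### 7.2 Higher Dimensions

Let $d\ge4$ and $\theta=(d-3)/(d-2)$. Choose positive constants $\varepsilon,\tau,\kappa,c$ in this order, each small in terms of $d$ and its predecessors. The constants $C$ do not depend on these choices. For large $n$, consider the loads

$$A=n^d+p^{d-1}+r,\qquad\varepsilon n\le p\le2\varepsilon n,\qquad\tau p^{d-2}\le r\le2\tau p^{d-2}.\tag{7}$$

They again have positive lower density. Theorem 1 gives

$$S_d^*(A)=dn^{d-1}+(d-1)p^{d-2}+(d-2+o(1))r^\theta.$$

Call a tile *good* if $X(T)\le\kappa p^{d-3}$, and *bad* otherwise. We use the words block, plate and faulty in $\mathbb Z^d$ as in definition 9.

**Lemma 15** *For each good tile $T$ there are a block $Q_T$ and a plate $K_T$ lying on it such that*

$$|(Q_T\cup K_T)\setminus T|\le\kappa p^{d-2},\qquad|T\setminus(Q_T\cup K_T)|\le3\tau p^{d-2}.$$

*Moreover, at least $r/2$ cells of $T\setminus K_T$ lie in the hyperplane of $K_T$ and are adjacent to $K_T$ across one and the same side.*

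**Proof:** Put $\Delta=(d-2)r^\theta+2\kappa p^{d-3}$. Then $\Delta\le C\tau^\theta p^{d-3}$ and

$$S(T)\le dn^{d-1}+(d-1)p^{d-2}+\Delta.$$

Apply lemmas 6 and 7 to $T$ with $m=n$ and $\eta=C\varepsilon$, obtaining $Q_T$, $V_1$ and $\nu_1$. Place copies of the layers in $\mathbb Z^{d-1}$ at mutual distance more than $2p$, and call their union $U$. Then

$$|U|=p^{d-1}+r+V_1,\qquad S_{d-1}(U)+\nu_1\le(d-1)p^{d-2}+\Delta+dV_1/n.$$

Since $|U|\le C\varepsilon n^{d-1}$, the function $(d-1)x^{(d-2)/(d-1)}$ has slope at least $2d/n$ for $x\le|U|$. By (1), $S_{d-1}(U)\ge(d-1)p^{d-2}+2dV_1/n$. Hence $dV_1/n\le\Delta$ and $S_{d-1}(U)\le(d-1)p^{d-2}+2\Delta$. Using (1) again, $|U|\le p^{d-1}+C\tau^\theta p^{d-2}$.

We can therefore apply lemmas 6 and 7 to $U$, with $k=d-1$, $m=p$ and $\eta=C\tau^\theta$. This gives a box, numbers $V_2$ and $\nu_2$, and new layers $L'$. The box meets only one of the original layers. We regard it as a plate $K_T$ in the hyperplane of that layer. With $V=V_1+V_2$, we have

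$$\sum|L'|=r+V,\qquad(d-2)\sum|L'|^\theta+\nu_1+\nu_2\le\Delta+dV/p.\tag{8}$$

Since $r+V\le C\tau^\theta p^{d-2}$, the function $(d-2)x^\theta$ has slope at least $2d/p$ on $[r,r+V]$. Also $\sum|L'|^\theta\ge(r+V)^\theta$. So (8) implies

$$dV/p+\nu_1+\nu_2\le2\kappa p^{d-3}.\tag{9}$$

The two set differences in the statement have sizes at most $V$ and $r+V$, so their bounds follow.

Move $K_T$ one step toward $Q_T$. Among the cells of this translate, all but $V_2+\nu_1$ lie in $T$, and at most $r+V$ of those lie outside $Q_T$. A translate not contained in $Q_T$ would have at least $(0.9p)^{d-2}$ cells outside it. So $K_T$ lies on $Q_T$.

Let $E$ be the largest of the layers $L'$. By (8) and (9),

$$r|E|^{\theta-1}\le\sum|L'|^\theta\le r^\theta+2\kappa p^{d-3}.$$

For small $\kappa$, this gives $|E|\ge0.9r$, and the other layers have at most $0.2r$ cells in total. The inward neighbors of the cells of $E$ are distinct and lie outside $E$. At least $0.9r-0.2r-\nu_2\ge r/2$ of them therefore lie in $U\cap K_T$. ∎

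**Theorem 16** *For each $d\ge4$ there is $c_d>0$ such that all large loads (7) satisfy*

$$\mathcal C_d(A)\ge P_d^*(A)+c_dA^{(d-3)/d}.$$

**Proof:** Since $p\ge\varepsilon n$, it suffices to rule out a periodic tiling with mean excess at most $cp^{d-3}$. In such a tiling, the fraction of bad tiles is at most $c/\kappa$.

Call a cell *loose* if it lies in $T\setminus(Q_T\cup K_T)$ for a good tile $T$, or in $T\setminus W_T$ for a bad tile $T$. By lemmas 8 and 15, the mean number of loose cells per tile is at most

$$3\tau p^{d-2}+Cncp^{d-3}\le4\tau p^{d-2}.$$

The *window* of a good tile $T$ is the set of cells within distance $3n$ of $K_T$. Good tiles are disjoint and have most of their cells in their blocks. So each cell, and each cube $W_T$, meets at most $C$ windows. By double counting over one period, there is a good tile $T_0$ whose window meets no cube $W_T$ of a bad tile and contains at most $C\tau p^{d-2}$ loose cells.

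Form a system from the good tiles $T$ for which $Q_T\cup K_T$ meets this window. There are at most $C$ of them. A faulty cell in the window is either loose or lies in one of their sets $(Q_T\cup K_T)\setminus T$. So the window has at most $C\tau p^{d-2}$ faulty cells.

Let $z$ be the thin direction of $K=K_{T_0}$, and let $y$ be the direction normal to the side given by lemma 15. At least $r/2$ cells of $T_0$ adjoin that side, and at most $C\kappa p^{d-2}\le r/4$ of them lie in a block or plate. The rest form a set $E'$ with $|E'|\ge r/4$, on which the $y$ and $z$ coordinates are constant.

By the Loomis–Whitney inequality in dimension $d-2$, there is a third direction $x$ with $|\pi_xE'|\ge|E'|^\theta$. So at least $(\tau/4)^\theta p^{d-3}$ three-dimensional sections parallel to $x,y,z$ meet $E'$. All of them meet $K$. We discard two kinds of these sections.

- At most $C\tau p^{d-3}$ contain more than $p/10$ faulty cells of the window.
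- At most $Cp^{d-4}$ meet a plate of the system whose thin direction is not $x$, $y$ or $z$, because such a plate fixes one of the remaining $d-3$ coordinates.

Since $\theta<1$, $\tau$ is small and $p$ is large, some section remains.

In that section, the blocks and plates form a three-dimensional system, and the cells of $K$ are clean. The section contains a cell of $E'$. This cell is adjacent to $K$ in the plane of $K$, but it lies in no block or plate. This contradicts lemma 11(c). ∎

## 8 Conclusions and Future Work

Theorems 3, 14 and 16 show that, for every $d\ge3$,

$$0<\limsup_{A\to\infty}\frac{\mathcal C_d(A)-P_d^*(A)}{A^{(d-3)/d}}<\infty,$$

whereas the numerator is always zero for $d=2$. In three dimensions, the least possible value of the largest tile perimeter is $P_3^*(A)$ or $P_3^*(A)+2$ for every load. It equals $P_3^*(A)+2$ for a set of loads of positive lower density.

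The lower bounds cannot hold for all loads, since quasi-cubes tile. We have not classified the loads for which the single-tile bound is attained, and we have not determined $\mathcal C_3(A)$ exactly within its interval of length two. For bounded domains, the term $CP(\Omega)$ in corollary 4 dominates the error unless the number of processors is large. Finding the true contribution of the domain boundary remains open.
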